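# The Statistical Cost of Price Aggregation: Minimax Bounds for Cost, Revenue and Profit Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract**

Envelopment estimators of cost efficiency use only costs and outputs, and it has been argued that this removes all but one of the $p$ inputs from their rates of convergence. This paper asks how well any estimator can do with data aggregated at a given price vector. The optimal input mix is assumed interior, and the joint density of the inputs and the $q$ outputs is assumed positive, with bounded gradient, near the frontier. Without convexity and with $p\ge3$, the minimax error has exact order $n^{-2/(p+2q+1)}$, however smooth the frontier, and the free-disposal hull estimator attains it. With convexity and $p\ge3$, no estimator attains $n^{-2/(p+q-1)}$ uniformly, again however smooth the frontier. Yet unaggregated data permit orders approaching $n^{-1}$ as smoothness increases. For convex frontiers with three bounded derivatives and curvature bounded away from zero, the minimax order is found for every $p\ge2$. When $p\ge4$ it is $n^{-3/(p+q+3)}$, against $n^{-3/(p+q+2)}$ without aggregation, and it is attained by an asymptotically normal estimator. Corresponding results are given for revenue and profit.

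**Keywords:** cost efficiency, profit efficiency, dimension reduction, DEA, FDH, minimax lower bound.

## 1 Introduction

Data envelopment analysis (DEA) and free-disposal hull (FDH) estimators of technical efficiency converge slowly when there are many variables. With $p$ inputs, $q$ outputs and $n$ observations, their errors have orders $n^{-2/(p+q+1)}$ (Kneip et al., 1998) and $n^{-1/(p+q)}$ (Park et al., 2000). Variables are therefore often combined before estimation, using principal components (Wilson, 2018) or prices (Zelenyuk, 2020; Nguyen and Zelenyuk, 2020).

Aggregation usually changes the quantity being estimated. Simar and Wilson (2020, hereafter SW) study a case where it does not: cost efficiency is technical efficiency in the space of cost and outputs. They conclude that its DEA and FDH estimators have errors of orders $n^{-2/(q+2)}$ and $n^{-1/(q+1)}$, and similarly that profit efficiency is estimated with error of order $n^{-1}$. The identity is correct, but these rates do not follow. The theorems that SW apply require a density that is positive on the frontier, and integrating out the input mix typically makes the density vanish there.

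This leaves open whether a better estimator could turn the reduction in dimension into a gain. The results below show that aggregation instead destroys information, and they measure the loss. All of them assume an interior optimum and a density that is positive, with bounded gradient, near the frontier.

Three models are considered.

- If the technology may be nonconvex and at least two coordinates are removed, the FDH estimator is minimax among all estimators based on the aggregated sample. No degree of smoothness of the frontier helps.
- If the technology is convex and at least two coordinates are removed, no degree of smoothness allows the DEA rate to be improved by as much as two dimensions. For profit, with three derivatives and $p+q\ge4$, the minimax order is exactly $n^{-6/(3(p+q)+2)}$.
- If the technology is convex with three derivatives and curvature bounded away from zero, the minimax order is found in all dimensions. Relative to the unaggregated problem, removing three or more coordinates has the effect of *adding* one.

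The closest statistical work concerns densities that vanish like a power at a boundary. Woodroofe (1972) and Hall (1982) treat endpoints, while Härdle et al. (1995), Hall et al. (1997) and Hall and Van Keilegom (2009) treat boundary curves. The use of many near-extreme observations, and the logarithmic gain when the density vanishes linearly, are ideas from that literature. The exponents in the third model are the ones it suggests once the aggregated density has been computed.

Those papers, however, assume a smooth boundary and a power expansion of the density. Neither property need hold uniformly after aggregation in the first two models, and the bounds for these models are the main contribution here. That projections can lose smoothness is known in convex geometry (Kiselman, 1986). The order $n^{-2/(p+q+1)}$ for the support function of a random convex hull is also classical (see Brunel, 2018).

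Section 2 describes the model and Section 3 states the results. Section 4 evaluates them for the dimensions of the banking application in SW, and Section 5 lists what remains open. All proofs are in Appendix A.

## 2 The Statistical Model

Let $\Psi\subset\mathbb R_+^{d}$ be the production set, where $d=p+q$. Fix a strictly positive point $(x^\circ,y^\circ)$ and strictly positive prices $w_x,w_y$. The quantity of interest is the minimum cost of producing $y^\circ$, the maximum revenue from $x^\circ$, or maximum profit. A price vector that does not enter the problem may be chosen arbitrarily.

An affine change of coordinates allows the three problems to be treated together. For a fixed scale $\epsilon>0$, put

$$t=\epsilon^{-2}\{w_x'(x-x^\circ)-w_y'(y-y^\circ)\},$$

and define $z=(u,v)\in\mathbb R^\ell\times\mathbb R^r$ and $b\in\mathbb R^r$ as follows.

| Problem | $\epsilon u$ | $\epsilon v$ | $\epsilon b$ | $\ell$ | $r$ |
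|---|---|---|---|---|---|
| Cost | $x-x^\circ$, last entry omitted | $y-y^\circ$ | $w_y$ | $p-1$ | $q$ |
| Revenue | $y-y^\circ$, last entry omitted | $x^\circ-x$ | $w_x$ | $q-1$ | $p$ |
| Profit | $(x-x^\circ,y-y^\circ)$, last entry omitted | none | none | $d-1$ | $0$ |

Assume $\ell\ge1$, and write $m=\ell+r=d-1$ and $\alpha=1+\ell/2$.

The *raw sample* is $\{(U_i,V_i,T_i)\}_{i=1}^n$ and the *aggregated sample* is $\{(V_i,T_i)\}_{i=1}^n$. The latter is equivalent to the transformed sample in Section 3.2 of SW; for cost, it is equivalent to $\{(w_x'X_i,Y_i)\}_{i=1}^n$. Thus $\ell$ is the number of coordinates removed. Define

$$g(z)=\inf\{t\mid(z,t)\in\Psi\},\qquad \Gamma(v)=\inf_u g(u,v),\qquad \tau=\Gamma(0).\tag{2.1}$$

Minimum cost equals $w_x'x^\circ+\epsilon^2\tau$. Hence the cost efficiency of a given firm producing $y^\circ$ is a known, nonconstant affine function of $\tau$. The same holds for revenue efficiency and Nerlovian profit efficiency, so results are stated for $\tau$.

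Let $B_a=\{z\mid |u|\le a,\ |v|\le a\}$. Fix an integer $k\ge2$ and a constant $L$.

**Assumption 2.1.** *$\Psi$ is closed, allows no output without input, and satisfies strong disposability. The observations are independent, with a common density $f(z,t)$ vanishing outside $\Psi$.*

**Assumption 2.2.** *On $B_1$, $g$ is $k$ times continuously differentiable, with partial derivatives of orders $0,\dots,k$ bounded by $L$. For each $|v|\le1$, the infimum defining $\Gamma(v)$ is attained at some $u^*(v)$ with $|u^*(v)|\le1/2$.*

**Assumption 2.3.** *On $\{z\in B_1,\ 0\le t-g(z)\le1\}$, $f$ is continuously differentiable, $L^{-1}\le f\le L$ and $|\nabla f|\le L$.*

**Assumption 2.4.** *$\Psi$ is convex.*

**Assumption 2.5.** *The eigenvalues of $\nabla^2g$ are at least $L^{-1}$ on $B_1$.*

Let $\mathcal F_k\supset\mathcal C_k\supset\mathcal K_k$ be the classes defined by Assumptions 2.1–2.3, 2.1–2.4 and 2.1–2.5, respectively. The classes $\mathcal F_2$ and $\mathcal C_3$ are local, quantitative versions of the FDH and DEA models of SW, with an interior optimum.

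Throughout, $L$ is sufficiently large given $(d,k)$. The scale $\epsilon$ is sufficiently small given $(d,k)$, the prices and $(x^\circ,y^\circ)$. Neither depends on $n$. Every model constructed below also satisfies Assumptions 2.1–2.6 and 2.8 of SW, and the convex ones satisfy their Assumption 2.7.

A sequence $\delta_n$ is *attainable* over a class if some estimator has error $O_p(\delta_n)$ uniformly over the class. It is a *lower bound* if, for some $c>0$ and all large $n$,

$$\inf_{\widehat\tau}\ \sup\ \Pr(|\widehat\tau-\tau|\ge c\delta_n)\ge1/4,$$

where the supremum is over the class. It is the *minimax order* if it is both. Each notion refers to a specified sample, raw or aggregated.

## 3 Estimation and Inference

### 3.1 Some Benchmarks

In the present coordinates the estimators studied by SW are

$$\widehat\tau_{\rm FDH}=\min\{T_i+b'V_i\mid V_i\ge0\},$$

$$\widehat\tau_{\rm DEA}=\min\Big\{\sum_i\lambda_i(T_i+b'V_i)\ \Big|\ \sum_i\lambda_iV_i\ge0,\ \sum_i\lambda_i=1,\ \lambda\ge0\Big\}.$$

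For profit, both equal $\min_iT_i$.

**Lemma 3.1.** *The FDH estimator attains $n^{-1/(\alpha+r)}$ over $\mathcal F_k$, and the DEA estimator attains $n^{-2/(d+1)}$ over $\mathcal C_k$. There is a fixed model in $\mathcal K_k$, with uniform density, at which neither error is of smaller order in probability.*

The orders stated by SW are $n^{-1/(r+1)}$ and $n^{-2/(r+2)}$. They therefore fail at this model whenever $\ell\ge1$.

The second benchmark uses a local polynomial, called the *envelope fit* below. Given a cube $Q$ and a degree, divide $Q$ into a fixed number of congruent subcubes. Take enough of them that the oscillation on each subcube of any polynomial $\pi$ of at most that degree is at most $\frac12\sup_Q|\pi|$. This is possible by equivalence of norms on the space of such polynomials. For data $(A_i,T_i)$, the envelope fit minimizes

$$\mathcal E(\pi)=\max_{\text{subcubes }Q'}\ \Big|\min_{i:\,A_i\in Q'}\{T_i-\pi(A_i)\}\Big|.\tag{3.1}$$

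It is set to zero if some subcube is empty. In dimension zero it is $\min_iT_i$.

**Lemma 3.2.** *From the raw sample, $(\log n/n)^{k/(k+d-1)}$ is attainable over $\mathcal F_k$, and the minimax order over $\mathcal K_3$ is $n^{-3/(d+2)}$.*

These are the usual orders for smooth boundaries (Korostelev and Tsybakov, 1993), and they are included for comparison. The first exponent tends to one as $k$ grows, with or without convexity.

### 3.2 Nonconvex Technologies

The next result shows that without convexity, aggregation forfeits the entire benefit of smoothness.

**Theorem 3.1.** *Let $\ell\ge2$. For every $k\ge2$, the minimax order over $\mathcal F_k$ from the aggregated sample is $n^{-1/(\alpha+r)}$, and the FDH estimator attains it.*

The order is $n^{-2/(p+2q+1)}$ for cost when $p\ge3$, $n^{-2/(2p+q+1)}$ for revenue when $q\ge3$, and $n^{-2/(p+q+1)}$ for profit when $p+q\ge3$.

In the proof for cost, different input mixes are cheapest on different sides of $y^\circ$. The cost function then has a kink although the technology is smooth. A further mix, optimal only at the kink, is made slightly more productive. Except very near the kink, the firms that benefit are indistinguishable in the aggregated data from inefficient users of the other mixes.

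### 3.3 Convex Technologies

Convexity excludes that construction, but it restores little of what was lost.

**Theorem 3.2.** *Let $\ell\ge2$ and $k\ge2$. From the aggregated sample, a lower bound over $\mathcal C_k$ is*

$$n^{-2/(d-1+2/k)}\quad\text{for cost and revenue},\qquad n^{-2/(d+2/k)}\quad\text{for profit}.$$

*These bounds hold even if the raw data are known to be uniformly distributed on a strictly convex set.*

By Lemma 3.1, no estimator based on the aggregated sample can uniformly improve on DEA by two dimensions for cost or revenue, or by one dimension for profit. In particular, when $p\ge3$ the order $n^{-2/(q+2)}$ for cost is unattainable over $\mathcal C_k$ for every $k$.

For profit, the bound is sharp at the smoothness assumed by SW. Let $d\ge4$ and $\delta_n=n^{-6/(3d+2)}$, and let $T_{(1)}\le T_{(2)}\le\cdots$ be the order statistics. Let $\widehat\jmath$ be the smallest member of $\{1,2,4,\dots\}$ that is at least

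$$\big\{(T_{(2)}-T_{(1)})/\delta_n\big\}^{2\alpha/(\alpha-2)},$$

truncated at $\lfloor n/2\rfloor$. Define

$$\widehat\tau_{\rm E}=T_{(\widehat\jmath)}-\frac{T_{(2\widehat\jmath)}-T_{(\widehat\jmath)}}{2^{1/\alpha}-1}.\tag{3.2}$$

**Theorem 3.3.** *For profit with $d\ge4$, the minimax order over $\mathcal C_3$ from the aggregated sample is $n^{-6/(3d+2)}$, and $\widehat\tau_{\rm E}$ attains it.*

### 3.4 Technologies with Positive Curvature

Put

$$h_n=\begin{cases}n^{-1/(d+5/2)},&\ell=1,\\ (n\log n)^{-1/(d+3)},&\ell=2,\\ n^{-1/(d+3)},&\ell\ge3.\end{cases}\tag{3.3}$$

**Theorem 3.4.** *The minimax order over $\mathcal K_3$ from the aggregated sample is $h_n^3$.*

Compare this with the raw order $n^{-3/(d+2)}$. The first coordinate removed costs half a dimension, and the second costs another half, apart from a logarithm. For a given $d$, removing further coordinates leaves the exponent unchanged.

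To define an optimal estimator, write $h=h_n$ and $Q=[-h,h]^r$. Let $\widetilde\pi$ be the cubic envelope fit to $(V_i,T_i)$ on $Q$. If $\ell=1$, take $\widehat\tau=\widetilde\pi(0)$.

If $\ell\ge2$, choose a smooth function $\psi_0$ supported in $(1,2)$ such that

$$\int\psi_0(s)s^{\ell/2}ds=0,\qquad\int\psi_0'(s)s^{\ell/2}ds=1.$$

One exists because $s^{\ell/2}$ and $s^{\ell/2-1}$ are linearly independent. Let $J=1$ if $\ell\ge3$ and $J=\lceil\frac1{20}\log_2(1/h)\rceil$ if $\ell=2$. Let $\mathbf p(v)$ list the monomials of degree at most three, beginning with $1$. With $N=nh^{m+2}$, define

$$\psi(s)=\frac1J\sum_{j=0}^{J-1}2^j\psi_0(2^js),\qquad M(\pi)=\frac1N\sum_{i:\,V_i\in Q}\mathbf p(V_i/h)\,\psi\Big(\frac{T_i-\pi(V_i)}{h^2}\Big).\tag{3.4}$$

Let $\widehat\pi$ minimize $|M(\pi)|$ among cubic polynomials with $\sup_Q|\pi-\widetilde\pi|\le h^{2+1/\alpha}$, and take $\widehat\tau=\widehat\pi(0)$.

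This estimator also permits inference without subsampling. Let $\Omega$ be the average of $\mathbf p\mathbf p'$ over $[-1,1]^r$. Let $\widehat N$ count the observations with $V_i\in Q$ and $T_i\le\widehat\pi(V_i)+h^2$, and put

$$\widehat\sigma^2=\frac{h^4(\Omega^{-1})_{11}}{\alpha J\widehat N}\int\psi_0(s)^2s^{\ell/2}ds.$$

**Theorem 3.5.** *Let $\ell\ge2$. At each fixed model in $\mathcal K_3$, $(\widehat\tau-\tau)/\widehat\sigma$ converges in law to the standard normal distribution, and $\widehat\sigma$ has exact order $h_n^3$ in probability.*

### 3.5 Mean Efficiency

When all firms face the same prices, the intervals that SW propose for mean cost, revenue and profit efficiency are functions of a single aggregated sample. They have length of order $n^{-1/2}$ for profit, and also for cost when DEA is used with $q\le3$.

**Corollary 3.1.** *Let $\ell\ge3$, and suppose that all firms share the same prices and, for profit, the same direction vector. Then $n^{-3/(\ell+4)}$ is a lower bound over $\mathcal K_3$ for estimating mean cost, revenue or profit efficiency from the aggregated sample.*

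Uniform root-$n$ estimation of mean cost efficiency from such a sample is thus impossible with four or more inputs, even with a single output.

## 4 An Illustration

The banking application in SW has $p=3$ and $q=5$. Table 1 gives the orders of error for these dimensions.

**Table 1: Orders of error when $p=3$ and $q=5$**

| Problem and class | Stated by SW | FDH or DEA | Minimax, aggregated | Attainable, raw |
|---|---|---|---|---|
| Cost, $\mathcal F_2$ | $n^{-1/6}$ | $n^{-1/7}$ | $n^{-1/7}$ | $(\log n/n)^{2/9}$ |
| Cost, $\mathcal K_3$ | $n^{-2/7}$ | $n^{-2/9}$ | $(n\log n)^{-3/11}$ | $n^{-3/10}$ |
| Profit, $\mathcal F_3$ | $n^{-1}$ | $n^{-2/9}$ | $n^{-2/9}$ | $(\log n/n)^{3/10}$ |
| Profit, $\mathcal C_3$ | $n^{-1}$ | $n^{-2/9}$ | $n^{-3/13}$ | $(\log n/n)^{3/10}$ |
| Profit, $\mathcal K_3$ | $n^{-1}$ | $n^{-2/9}$ | $n^{-3/11}$ | $n^{-3/10}$ |

In both cost rows, the accuracy stated by SW can be exceeded with the raw data, but no estimator can reach it after aggregation. These comparisons are asymptotic and do not rank the estimators at a given sample size.

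## 5 Conclusions

Aggregation by prices preserves cost, revenue and profit efficiency as parameters, but discards information needed to estimate them. With positive curvature and three derivatives, the loss is at most one dimension. Without a curvature bound, and with at least two coordinates removed, the curse of dimensionality persists at every degree of smoothness of the frontier.

The lower bounds concern a sample aggregated at one price vector. Linked samples formed at enough different price vectors determine the raw data, and the bounds do not apply to them.

Three questions are not settled here: the exact order over $\mathcal C_k$ for $k\ge3$ outside Theorem 3.3, the case $\ell=1$ without a curvature bound, and the sharpness of Corollary 3.1.

## A Technical Details

### A.1 Preliminary Results

The letters $c,C$ denote positive constants that do not depend on $n$, on the small parameters $\delta$ and $h$, or on the model within its class. Let $\omega_\ell$ be the volume of the unit ball in $\mathbb R^\ell$. Fix a smooth nonincreasing function $\chi$ on $[0,\infty)$ with $\chi(0)=1$ and $\chi=0$ on $[1/100,\infty)$.

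The first lemma turns a function $g$ into a production model.

**Lemma A.1.** *Let $g$ be smooth on $B_4$, with derivatives through order $k$ bounded in terms of $(d,k)$. Suppose $g\ge-5$ on $B_4$ and $g\le4$ on $B_1$. Suppose also that for $|v|\le1$, the minimum $\gamma(v)=\min_{|u|\le4}g(u,v)$ is attained in $|u|\le1/2$. Let $\mathcal D_g$ be the closure of*

$$\{(z,t)\mid z\in B_4,\ g(z)<t<8-|z|^2\},$$

*and let $\Psi$ be its free-disposal hull in $\mathbb R^d_+$. Let $f$ be supported on $\mathcal D_g$ and proportional there to a smooth function $\phi$ with $1\le\phi\le2$ and gradient bounded in terms of $(d,k)$.*

*Then the model belongs to $\mathcal F_k$, has frontier $g$ on $B_1$, and satisfies Assumptions 2.1–2.6 and 2.8 of SW. Moreover, $\Gamma(v)=\gamma(v)$ whenever a minimizing point $(u,v,\gamma(v))$ lies in $\mathcal D_g$. If $g$ is strictly convex, the model belongs to $\mathcal C_k$ and satisfies Assumption 2.7 of SW.*

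**Proof.** The set $\mathcal D_g$ is compact and satisfies $|z|^2\le13$. For small $\epsilon$ it lies in the strictly positive orthant. This gives Assumption 2.1.

Disposing of inputs or outputs changes the coordinates by amounts satisfying $\Delta t\ge\epsilon^{-1}w_{\min}|\Delta z|$, where $w_{\min}$ is the least price. Disposal therefore preserves the epigraph of any function of $z$ with Lipschitz constant below $w_{\min}/\epsilon$. Applying this to Lipschitz extensions of $g$ and $\gamma$ identifies the frontier and $\Gamma$. The layer in Assumption 2.3 lies in $\mathcal D_g$, whose volume is between two positive constants. Hence the model is in $\mathcal F_k$.

Contracting $x$ radially reverses a disposal. Starting in $\mathcal D_g$, it therefore stays below the upper surface and leaves $\mathcal D_g$ through the graph of $g$. The function $t-g(z)$ has positive partial derivatives in $x$ and negative ones in $y$. By the implicit function theorem, the Farrell input measure is smooth on $\mathcal D_g$ with nonzero first partial derivatives. These facts give the listed assumptions of SW. Finally, if $g$ is strictly convex then so is $\mathcal D_g$, and its free-disposal hull is convex. ■

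Each lower bound compares two such models, indexed by $j=0,1$. Put

$$a_j(v,t)=\int\phi_j\mathbf 1_{\mathcal D_{g_j}}\,du,\qquad D=\int(\sqrt{a_1}-\sqrt{a_0})^2\le\int|a_1-a_0|.\tag{A.1}$$

The aggregated densities are $a_j/\int a_j$, and their squared Hellinger distance is at most $4D/\int a_0\le CD$. The total variation distance between the laws of the aggregated samples is thus at most $\sqrt{CnD}$. When this is at most $1/2$, every estimator errs by at least $|\tau_1-\tau_0|/2$ with probability at least $1/4$ under one of the models (Tsybakov, 2009, Chapter 2).

In particular, pairs with $|\tau_1-\tau_0|\ge c\delta$ and $D\le C\delta^{1/\kappa}$ for all small $\delta$ give the lower bound $n^{-\kappa}$. In every pair below, $g_0=g_1$ outside $B_1$, so the upper surface does not affect $a_1-a_0$. Unless stated otherwise, $\phi_j=1$.

**Lemma A.2.** *Suppose $T_i\ge\gamma(A_i)$ whenever $A_i\in Q$, for some function $\gamma$, and each subcube contains an observation with $T_i\le\gamma(A_i)+e_1$. If a polynomial $\pi_0$ of the given degree satisfies $\sup_Q|\pi_0-\gamma|\le e_2$, then the envelope fit satisfies $\sup_Q|\widetilde\pi-\pi_0|\le4(e_1+e_2)$.*

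**Proof.** We have $\mathcal E(\widetilde\pi)\le\mathcal E(\pi_0)\le e:=e_1+e_2$. In each subcube, $\widetilde\pi-\pi_0\le2e$ at the observation minimizing $T_i-\pi_0(A_i)$. Likewise, $\widetilde\pi-\pi_0\ge-2e$ at the observation minimizing $T_i-\widetilde\pi(A_i)$. The oscillation bound gives $\sup_Q|\widetilde\pi-\pi_0|\le2e+\frac12\sup_Q|\widetilde\pi-\pi_0|$. ■

### A.2 Proofs of Lemmas 3.1 and 3.2

Disposability gives $\widehat\tau_{\rm FDH}\ge\tau$, and with convexity it gives $\widehat\tau_{\rm DEA}\ge\tau$. Write $u^*=u^*(0)$, so that $\nabla_ug(u^*,0)=0$.

The set where $|u-u^*|\le\sqrt\delta$, $v\in[0,\delta]^r$ and $0\le t-g\le\delta$ has probability at least $c\delta^{\alpha+r}$. One observation in it gives $\widehat\tau_{\rm FDH}\le\tau+C\delta$.

For DEA, replace the condition on $v$ by the requirement that $|v|\le\sqrt\delta$ and that $v$ lie in a given orthant. Each of these $2^r$ sets has probability at least $c\delta^{1+m/2}$. On each, $t\le\tau+\nabla_vg(u^*,0)'v+C\delta$. If each contains an observation, some convex combination of these observations has $v=0$, and hence $\widehat\tau_{\rm DEA}\le\tau+C\delta$.

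For sharpness, take $g=|z|^2$ in Lemma A.1, so that $\tau=0$. Then

$$\Pr(V\ge0,\ T+b'V\le\delta)\le C\delta^{\alpha+r},\qquad\Pr(T\le\delta)\le C\delta^{1+m/2}.$$

Since $\widehat\tau_{\rm DEA}\ge\min_iT_i$, the union bound completes the proof of Lemma 3.1.

For Lemma 3.2, cover $\{|u|\le3/4,\ v=0\}$ by grid cubes in $\mathbb R^m$ of side $h=(\log n/n)^{1/(k+m)}$. Compute the envelope fit of degree $k$ on each. For $C$ large, with probability tending to one, every subcube contains an observation within $Ch^k$ of the frontier. By Lemma A.2 the fitted frontier has uniform error $O_p(h^k)$. Its infimum over $|u|\le1/2$, $v=0$ estimates $\tau$ with the same accuracy.

Over $\mathcal K_3$, let $\widetilde u$ attain that infimum to within $1/n$, and now put $h=n^{-1/(m+3)}$. Assumption 2.5 gives $|\widetilde u-u^*|^2=O_p(h^3\log n)=o_p(h^2)$. Refit on a grid of side $h$ and take the infimum over $|u-\widetilde u|\le h$, $v=0$. With probability tending to one, this ball contains $u^*$ and lies in a bounded number of nonrandom cubes. On those cubes Lemma A.2 gives error $O_p(h^3)$. The matching lower bound is proved in Section A.6. ■

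### A.3 Proof of Theorem 3.1

Only the lower bound remains. Let $e_0=0$, and let $e_1,\dots,e_{2r}$ be the coordinate vectors of $\mathbb R^r$ and their negatives. Choose disjoint closed balls $O_0,\dots,O_{2r}$ in $\{1/8<|u|<1/2\}$, with smaller concentric balls $O_i'$.

Let $\chi_i$ and $G$ be smooth functions with values in $[0,1]$. Take $\chi_i$ supported in $O_i$ and equal to one on $O_i'$. Take $G(u)=|u|^2$ for $|u|\le1/8$ and $G=0$ on every $O_i'$. Define

$$g_0(z)=G(u)+\sum_i\chi_i(u)e_i'v,\qquad g_1(z)=g_0(z)-\delta\chi(|z|^2).$$

The minima over $u$ are $-\|v\|_\infty$ and $-\max\{\|v\|_\infty,\delta\chi(|v|^2)\}$, and they are attained in $|u|\le1/2$. Lemma A.1 applies, with $\tau_0=0$ and $\tau_1=-\delta$.

The region between the frontiers has sections of volume

$$\Delta(v,t)=\operatorname{vol}\{u\mid g_1(u,v)\le t<g_0(u,v)\}=\omega_\ell\{\sigma(v,t)^{\ell/2}-t_+^{\ell/2}\}.$$

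Here $\sigma(v,t)$ is the nonnegative solution of $\sigma-\delta\chi(\sigma+|v|^2)=t$, or zero if there is none. The left side of this equation has slope at least one in $\sigma$. Hence $\sigma$ is Lipschitz uniformly in $\delta$, and $t_+\le\sigma\le(t+\delta)_+$. Also, $\Delta$ vanishes unless $|v|\le1/10$ and $-\delta\le t\le1/100$. Because $\ell\ge2$, it follows that

$$\operatorname{Lip}(\Delta)\le C,\qquad0\le\Delta\le C\delta,\qquad\Delta\le C\delta^{\ell/2}\ \text{ when }t\le\delta.\tag{A.2}$$

We now add almost the same aggregated mass to model 0. Put

$$s_i=(t-e_i'v)_+,\qquad S=\sum_is_i,\qquad\Delta_i=\Delta\,\frac{s_i}{\max(S,\delta)}.$$

The last fraction lies in $[0,1]$ and has Lipschitz constant at most $C/\delta$. By (A.2), $\operatorname{Lip}(\Delta_i)\le C$ and $0\le\Delta_i\le C\delta$. Let $\eta_i$ be a smooth probability density supported in $O_i'$, and set

$$\phi_0=1+\sum_i\eta_i(u)\Delta_i(v,t),\qquad\phi_1=1.$$

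For $u\in O_i'$ the frontier is $t=e_i'v$, and $\Delta_i$ vanishes below it. All the added mass therefore lies in $\mathcal D_{g_0}$, and

$$a_1-a_0=\Delta\,\{1-S/\max(S,\delta)\}.$$

This vanishes unless $t\ge-\delta$ and $S<\delta$. Since $S\ge t+\|v\|_\infty$, these conditions imply $|t|\le\delta$ and $\|v\|_\infty\le2\delta$. By (A.2),

$$\int|a_1-a_0|\le C\delta^{1+r+\ell/2}=C\delta^{\alpha+r}.$$

Finally, convolve each $\Delta_i$ with a smooth probability density supported in a ball of radius $\delta^{d+1}$. This makes $\phi_0$ smooth, preserves its bounds and changes the integral by $O(\delta^{d+1})$. The result follows from (A.1). ■

### A.4 Proof of Theorem 3.2

The proof hides a perturbation by matching moments along an unobserved coordinate. Moment matching is a standard device for priors (e.g., Lepski et al., 1999). Here it is applied to the frontier itself.

*Step 1: a family of profiles.* Let $\eta\ge0$ be smooth, nonzero and supported in $(1,2)$. Consider

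$$\varphi_\theta(\xi)=\xi^2-\theta\chi(\xi^2)+\sum_{i=1}^d\beta_i\xi^{2i-2}\eta(\xi)$$

and the equations

$$\int\{\varphi_\theta(\xi)^j-\xi^{2j}\}\,d\xi=0,\qquad j=1,\dots,d.\tag{A.3}$$

At $(\theta,\beta)=0$, their Jacobian in $\beta$ has entries $j\int\xi^{2j-2}\xi^{2i-2}\eta$. Up to row factors this is a positive definite Gram matrix. Hence (A.3) has a smooth solution $\beta(\theta)$ near zero with $\beta(0)=0$, which is used from now on. For small $\theta\ge0$, we have $\min\varphi_\theta=\varphi_\theta(0)=-\theta$, and $\varphi_\theta(\xi)=\xi^2$ for $|\xi|\ge2$.

*Step 2: the technologies.* Put $h=\delta^{1/k}$ and $\xi=u_\ell/h$.

- If $r\ge1$, put $s=u_1$ and $\zeta=(u_2,\dots,u_{\ell-1},v)$, which has dimension $m'=m-2$.
- If $r=0$, put $\zeta=(u_1,\dots,u_{\ell-1})$, which has dimension $m'=m-1$. Omit $s$ and $v$ from all formulas.

Let $W(s)$ be smooth and convex, zero for $s\le1/8$ and of slope one for $s\ge1/4$. For a small fixed $\theta_0>0$, define

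$$G(s,\zeta)=|\zeta|^2+\frac{|v|^2}{5+s},\qquad\Phi_0=s^2+\xi^2,\qquad\Phi_1=s^2+\varphi_{\theta_0\chi(s^2+|\zeta|^2)}(\xi),$$

and let $g_j=W+G+\delta\Phi_j$. Derivatives in $z$ through order $k$ are bounded because $\delta h^{-k}=1$.

The functions $W$ and $|v|^2/(5+s)$ are convex. In the variables $(s,\xi,\zeta)$, the Hessian of $|\zeta|^2+\delta\Phi_0$ is at least $2\delta I$, while that of $\delta(\Phi_1-\Phi_0)$ has norm at most $C\theta_0\delta$. Both $g_j$ are therefore strictly convex if $\theta_0$ is small.

For $|v|\le1$, $\partial_sg_j$ is negative when $s\le-1/8$ and positive when $s\ge1/4$. Moreover, $g_j$ increases with $|u_\ell|$ beyond $2h$, and with the norm of the remaining entries of $u$ beyond $1/10$. The minimizer thus lies in $|u|\le1/2$ for small $\delta$. Lemma A.1 gives two uniform models in $\mathcal C_k$, with $\tau_0=0$ and $\tau_1=-\theta_0\delta$.

*Step 3: decomposition of the difference.* The function $a_1-a_0$ is the density of the projection onto $(v,t)$ of the signed measure

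$$\big(\mathbf 1\{g_1\le t\}-\mathbf 1\{g_0\le t\}\big)\,dz\,dt.$$

This measure is carried by $\{|\xi|\le2,\ s^2+|\zeta|^2\le1/100\}$, where $W=0$. Split it with a smooth dyadic partition of unity,

$$1=\vartheta_*(\zeta)+\sum_{i\ge0}\vartheta(|\zeta|^2/R_i),\qquad R_i=2^iK\delta.$$

Here $K$ is a large constant, $\vartheta$ is supported in $[1/2,2]$, and $\vartheta_*$ is supported in $|\zeta|^2\le K\delta$. Since $|g_1-g_0|\le C\delta$, the piece belonging to $\vartheta_*$ has total variation at most $Ch\delta^{1+m'/2}$.

Every other nonzero piece has $R=R_i\le1$. Substitute $\zeta=\sqrt R\,\bar\zeta$ and $t=R\bar t$. Put $\nu=\delta/R\le1/K$ and $\bar\Phi_j=\Phi_j(s,\xi,\sqrt R\,\bar\zeta)$. Because $G$ is homogeneous of degree two in $\zeta$, the projected piece has total variation

$$hR^{1+m'/2}\|\Lambda_\nu\|_1,\tag{A.4}$$

where $\Lambda_\nu(\bar v,\bar t)$ is the integral, over all the other variables, of

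$$\vartheta(|\bar\zeta|^2)\big(\mathbf 1\{G(s,\bar\zeta)+\nu\bar\Phi_1\le\bar t\}-\mathbf 1\{G(s,\bar\zeta)+\nu\bar\Phi_0\le\bar t\}\big),\qquad|\xi|\le2.$$

*Step 4: cancellation.* Treat $\nu$ and $R\le1$ as separate parameters. We show that $\|\Lambda_\nu\|_1\le C\nu^{d+1}$ for small $\nu>0$, uniformly in $R$.

At each point of the compact set $\{|s|\le1/10,\ 1/2\le|\bar\zeta|^2\le2\}$, $G$ has a nonzero derivative in an unobserved coordinate. If $\bar v\ne0$, that coordinate is $s$. Otherwise it is a nonzero entry of $\bar\zeta$. By a finite partition of unity, we may therefore replace $\vartheta$ by a smooth weight $\varpi(s,\bar\zeta)$, supported inside a box on which one such derivative is bounded away from zero. The weight does not involve $\xi$.

The derivatives of $\bar\Phi_j$ are bounded uniformly in $R\le1$. For small $|\nu|$, we can thus use $G+\nu\bar\Phi_j$ as a variable of integration in place of the chosen coordinate. This change of variables, made separately for $j=0,1$, shows that $\Lambda_\nu(\bar v,\bar t)$ is smooth in $(\nu,\bar v,\bar t)$, with derivatives bounded uniformly in $R$. Its support lies in a fixed compact set.

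For any smooth $F(\bar v,\bar t)$,

$$\int\Lambda_\nu\,\partial_{\bar t}F=\int\varpi\,\big\{F(\bar v,G+\nu\bar\Phi_0)-F(\bar v,G+\nu\bar\Phi_1)\big\}\,ds\,d\xi\,d\bar\zeta.$$

Expand the right side in $\nu$ and integrate first over $\xi$. By (A.3) and the binomial formula, $\int(\bar\Phi_0^j-\bar\Phi_1^j)\,d\xi=0$ for $j\le d$. All coefficients through order $d$ therefore vanish. As $F$ is arbitrary, $\partial_\nu^j\Lambda_\nu=0$ at $\nu=0$ for $j\le d$, and Taylor's theorem gives the claimed bound.

Summing (A.4) now gives

$$\int|a_1-a_0|\le Ch\delta^{1+m'/2}+Ch\sum_iR_i^{1+m'/2}(\delta/R_i)^{d+1}\le C\delta^{1+m'/2+1/k}.$$

The exponent equals $(d-1+2/k)/2$ if $r\ge1$ and $(d+2/k)/2$ if $r=0$. Apply (A.1). ■

### A.5 Proof of Theorem 3.3

The lower bound is Theorem 3.2 with $k=3$. For the upper bound write $\delta=\delta_n$, so that $n\delta^{\alpha-1/6}=1$. Note that $\alpha\ge5/2$.

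Let $\lambda\ge0$ be the least eigenvalue of $H=\nabla^2g(u^*)$, and put $\mu=\lambda\delta^{-1/3}$. By a subsequence argument, it suffices to show that the error is $O_p(\delta)$ along sequences of models for which $\mu$ is bounded or tends to infinity.

*Case 1: $\mu$ is bounded.* Take a box centered at $u^*$, with half-width $\delta^{1/3}$ along an eigenvector for $\lambda$ and half-width $\delta^{1/2}$ along the other eigenvectors. On this box $g-\tau\le C\delta$. Hence, for each fixed $K$ and large $n$,

$$\Pr\{T\le\tau+(C+K)\delta\}\ge cK\delta^{\alpha-1/6}=cK/n.$$

So $T_{(j)}-\tau=O_p(\delta)$ for every fixed $j$. Then $\widehat\jmath=O_p(1)$, and (3.2) has error $O_p(\delta)$.

*Case 2: $\mu\to\infty$.* Put $E(w)=w'Hw/2$. For $|w|\le1/2$,

$$|g(u^*+w)-\tau-E(w)|\le C\{E(w)/\lambda\}^{3/2}.$$

If $s/\lambda^3$ is small, the set $\{w\mid g(u^*+w)\le\tau+s\}$ therefore lies between the ellipsoids $\{E\le s(1\pm C\sqrt{s/\lambda^3})\}$. Convexity excludes any more distant points. The relative variation of $f$ on the corresponding part of $\Psi$ is $O(\sqrt{s/\lambda})$, and $\lambda\le C$. Consequently

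$$F(s):=\Pr(T\le\tau+s)=As^\alpha\{1+O(\sqrt{s/\lambda^3})\},\tag{A.5}$$

where $A$ is a constant multiple of $f(u^*,\tau)(\det H)^{-1/2}$. In particular, $A\ge c\lambda^{-1/2}$.

Define $s_j=(j/nA)^{1/\alpha}$ and $j^*=\max\{1,(s_1/\delta)^{2\alpha/(\alpha-2)}\}$. We have $(s_1/\delta)^\alpha=\delta^{-1/6}/A\le C\mu^{1/2}$ and $2\alpha-4\ge1$. Therefore

$$s_{j^*}\le\delta\sqrt{j^*}\le C\delta\mu^{1/(2\alpha-4)}\le C\delta\mu.$$

It follows that $s_{j^*}/\lambda^3\le C\mu^{-2}\to0$, that $(s_{j^*}/\lambda)^{3/2}\le C\delta$, and that $j^*\le C\delta^{-2/3}=o(n)$.

The variable $F(T_{(j)}-\tau)$ is a uniform order statistic. For nonrandom $j$ of the same order as $j^*$, inversion of (A.5) thus gives

$$T_{(j)}-\tau=s_j+O_p\big\{s_jj^{-1/2}+(s_j/\lambda)^{3/2}\big\}=s_j+O_p(\delta).$$

Since $s_{2j}=2^{1/\alpha}s_j$, formula (3.2) with this $j$ has error $O_p(\delta)$.

By (A.5) again, $(T_{(2)}-T_{(1)})/s_1$ converges in law to $(\xi_1+\xi_2)^{1/\alpha}-\xi_1^{1/\alpha}$, with $\xi_1,\xi_2$ independent standard exponential variables. This limit is positive almost surely, so $\log(\widehat\jmath/j^*)=O_p(1)$. With arbitrarily high probability, $\widehat\jmath$ is then one of a bounded number of nonrandom powers of two of the same order as $j^*$. ■

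### A.6 Proofs of Theorems 3.4 and 3.5

For the lower bound, put $\delta=h^3$ and take

$$g_0=|z|^2,\qquad g_1=|z|^2-\delta\chi(|z|^2/h^2).$$

For small $h$ both models belong to $\mathcal K_3$, and $\tau_0-\tau_1=\delta$. With $s=t-|v|^2$, the functions $a_0$ and $a_1$ agree unless $|v|\le h$ and $-\delta\le s\le h^2$. On that set, $a_0=\omega_\ell s_+^{\ell/2}\le a_1\le\omega_\ell(s+\delta)^{\ell/2}$. Hence

$$D\le Ch^r\Big\{\delta^{1+\ell/2}+\delta^2\int_\delta^{h^2}s^{\ell/2-2}\,ds\Big\}.\tag{A.6}$$

This is $O(h^{d+5/2})$ if $\ell=1$, $O(h^{d+3}\log(1/h))$ if $\ell=2$, and $O(h^{d+3})$ if $\ell\ge3$. Taking $h$ to be a small multiple of $h_n$ proves the lower bound.

The raw laws of the same pair differ in total variation by $O(h^{m+3})$. This gives the lower bound in Lemma 3.2.

The upper bound requires the local form of the aggregated density.

**Lemma A.3.** *Over $\mathcal K_3$, $\Gamma$ has continuous, uniformly bounded derivatives through order three on $|v|\le1/2$. On this set, as $s\downarrow0$, the density of $(V,T-\Gamma(V))$ is*

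$$A(v)s^{\ell/2}\{1+O(\sqrt s)\}\tag{A.7}$$

*uniformly, where $c\le A\le C$ and $\operatorname{Lip}(A)\le C$. At a fixed model the remainder is $o(\sqrt s)$, uniformly in $v$.*

**Proof.** The implicit function theorem applied to $\nabla_ug=0$ shows that $u^*(v)$ has two bounded continuous derivatives. Since $\nabla\Gamma(v)=\nabla_vg(u^*(v),v)$, the first claim follows.

The density is the integral of $f(u,v,\Gamma(v)+s)$ over $\{u\mid g(u,v)\le\Gamma(v)+s\}$. For small $s$, convexity and Assumption 2.5 place this set within $\sqrt{2Ls}$ of $u^*(v)$.

Let $P_2$ and $P_3$ be the quadratic and cubic Taylor terms of $g(\cdot,v)$ at $u^*(v)$. In a unit direction $e$, the radius of the set is

$$\sqrt s\,\Big\{P_2(e)^{-1/2}-\frac{\sqrt s\,P_3(e)}{2P_2(e)^2}+o(\sqrt s)\Big\}.$$

On the set, the integrand equals $f+\nabla_uf'(u-u^*(v))+o(\sqrt s)$, with $f$ and $\nabla_uf$ evaluated at $(u^*(v),v,\Gamma(v))$.

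Integrate in polar coordinates. The leading term is (A.7), with

$$A(v)=\ell^{-1}f(u^*(v),v,\Gamma(v))\int P_2(e)^{-\ell/2}\,de,$$

which has the stated properties. Both corrections of relative order $\sqrt s$ are odd in $e$ and integrate to zero. The remainders are $O(\sqrt s)$ uniformly over the class. At a fixed model they are $o(\sqrt s)$, by uniform continuity of the derivatives. ■

Let $h=h_n$, and let $\pi_0$ be the cubic Taylor polynomial of $\Gamma$ at zero. Then $\sup_Q|\Gamma-\pi_0|$ is $O(h^3)$ uniformly, and $o(h^3)$ at a fixed model. Lemmas A.2 and A.3 give

$$\sup_Q|\widetilde\pi-\pi_0|=O_p(h^3+h^2N^{-1/\alpha}).\tag{A.8}$$

If $\ell=1$, then $N^{-1/\alpha}=h$ and Theorem 3.4 follows.

Now let $\ell\ge2$. Then $NJ$ has exact order $h^{-2}$, and the right side of (A.8) is $o_p(h^{2+1/\alpha})$. Write $\pi=\pi_0+h^2\theta'\mathbf p(\cdot/h)$. With probability tending to one, $\theta=0$ is feasible and every feasible $\theta$ satisfies $|\theta|\le Ch^{1/\alpha}$.

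The summands of $\psi$ have disjoint supports. Rescaling each of them gives

$$\int\psi s^{\ell/2}=0,\qquad\int\psi's^{\ell/2}=1,\qquad\int(|\psi|+|\psi'|)s^{\ell/2}\le C,\qquad\int\psi^2s^{\ell/2}=I_0/J,\tag{A.9}$$

where $I_0=\int\psi_0^2s^{\ell/2}$. The functions $\psi,\psi',\psi''$ are bounded by $K_n=C8^J$. This is $O(1)$ if $\ell\ge3$ and $O(h^{-3/20})$ if $\ell=2$. In both cases $K_nh^{1/\alpha}\to0$ and $JK_n^2/N\to0$.

Put $S_i=(T_i-\Gamma(V_i))/h^2$. By (A.7), the points $(V_i/h,S_i)$ have intensity

$$NA(hv)s^{\ell/2}\{1+O(h)\}\quad\text{on }[-1,1]^r\times[0,3].\tag{A.10}$$

There are $O_p(N)$ such points, and only they contribute to $M(\pi)$ when $|\theta|\le Ch^{1/\alpha}$. Let $\bar A=2^rA(0)$ and

$$H_n=N^{-1}\sum_{i:\,V_i\in Q}\mathbf p(V_i/h)\mathbf p(V_i/h)'\psi'(S_i).$$

From (A.9) and (A.10),

$$EM(\Gamma)=O(h),\qquad NJ\operatorname{Var}M(\Gamma)=\bar AI_0\Omega+o(1),\qquad H_n=\bar A\Omega+o_p(1).$$

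The last statement uses the fact that the entries of $H_n$ have variance $O(K_n^2/N)$. In particular, $M(\Gamma)=O_p(h)$.

The argument of $\psi$ in (3.4) is $S_i-\theta'\mathbf p(V_i/h)+O(h)$. Also, $N^{-1}\sum_{V_i\in Q}|\psi'(S_i)|=O_p(1)$ by (A.9). Taylor's theorem therefore gives, uniformly over feasible $\theta$,

$$M(\pi)=M(\Gamma)-H_n\theta+O_p(h)+O_p(K_n)(|\theta|+h)^2.\tag{A.11}$$

The last term is $o_p(1)(|\theta|+h)$. Since $|M(\widehat\pi)|\le|M(\pi_0)|=O_p(h)$, it follows that $\widehat\theta=O_p(h)$. Hence $\widehat\tau-\tau=h^2\widehat\theta_1=O_p(h^3)$ uniformly over $\mathcal K_3$, which proves Theorem 3.4.

At a fixed model, the remainder in (A.10) is $o(h)$, so $EM(\Gamma)=o(h)$. The term $O_p(h)$ in (A.11) also becomes $o_p(h)$. The point $\theta^\dagger=H_n^{-1}M(\Gamma)=O_p(h)$ is feasible with probability tending to one, and it makes $M$ equal to $o_p(h)$. Thus $M(\widehat\pi)=o_p(h)$ and $\widehat\theta=\theta^\dagger+o_p(h)$.

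The summands of $\sqrt{NJ}\,M(\Gamma)$ are bounded by $CK_n\sqrt{J/N}\to0$, so Lindeberg's theorem applies. Consequently $\sqrt{NJ}\,h^{-2}(\widehat\tau-\tau)$ is asymptotically normal with mean zero and variance $I_0(\Omega^{-1})_{11}/\bar A$. Finally, (A.10) and $\sup_Q|\widehat\pi-\Gamma|=o_p(h^2)$ give $\widehat N/N\to\bar A/\alpha$ in probability. This proves Theorem 3.5. ■

### A.7 Proof of Corollary 3.1

With $\delta=h^3$, take $g_0=|z|^2$ and $g_1=|z|^2-\delta\chi(|u|^2/h^2)\chi(|v|^2)$. Both models belong to $\mathcal K_3$ for small $h$. The calculation leading to (A.6), without the factor $h^r$, gives $D\le Ch^{\ell+4}$.

By Lemma A.1, $\Gamma_0(v)-\Gamma_1(v)=\delta\chi(|v|^2)$ throughout the range of $V$. In each of the three problems, a firm's efficiency is bounded on the supports and is affine in $\Gamma(V)$. Its slope has constant sign and is bounded away from zero. Changing $\Gamma$ therefore changes the mean by at least $c\delta$. Changing the law of the observations contributes only $O(\delta h^\ell)$, the order of the total variation distance between the raw laws. The two means thus differ by at least $c\delta$ for small $h$. Taking $h$ to be a small multiple of $n^{-1/(\ell+4)}$ completes the proof. ■
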